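# Fields of definition of second order multipliers on non-Archimedean fields

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Consider a constrained optimization problem over a complete ordered non-Archimedean extension $\mathcal N$ of $\mathbb R$ with Archimedean skeleton group, at a point where the Lagrange multipliers form a set of dimension $\delta$. Suppose that some multiplier in an ordered extension of $\mathcal N$ passes the second order test. We determine the smallest extension of $\mathcal N$, inside its real closure, that always contains such a multiplier. For $\delta=1$ it is obtained by halving the exponents. For $\delta\ge2$ it is obtained by dividing the exponents by all products of those primes $p$ for which $\mathbb Z/p\mathbb Z$ has a balanced subset with at most $\delta+1$ elements. These primes do not exceed $2^\delta$, whatever the number of variables and constraints. The same answer holds for linear matrix inequalities of any size in $\delta$ unknowns.

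## 1. INTRODUCTION

This paper is about the field in which the Lagrange multipliers of a non-Archimedean optimization problem can be found. We begin with notation. As in [16], $\mathcal N$ is a totally ordered non-Archimedean extension of $\mathbb R$, complete for its order topology, whose skeleton group $H$ is a subgroup of $\mathbb R$. Examples are the Laurent series field $\mathbb R((d))$, with $H=\mathbb Z$, and the Levi-Civita field, with $H=\mathbb Q$. The natural valuation is written $\lambda$, and $x\approx y$ means $\lambda(x-y)>\lambda(x)$.

The field $\mathcal N$ is henselian with residue field $\mathbb R$. Its positive elements of valuation $0$ therefore form a divisible group, so we can fix a homomorphism $q\mapsto d^q$ from $H$ to the positive elements with $\lambda(d^q)=q$. Let $R$ be the real closure of $\mathcal N$. Taking positive roots defines $d^q\in R$ for all $q\in\mathbb QH$. For a group $G$ with $H\subset G\subset\mathbb QH$, put
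$$\mathcal N[G]=\sum_{q\in G}\mathcal N d^q .$$
This is a henselian field with residue field $\mathbb R$ and skeleton group $G$. By [7, Theorem 4.3.7], $R=\mathcal N[\mathbb QH]$.

Let $\vec x_0\in\mathcal N^n$ be a feasible point of the problem
$$\text{minimize } f(\vec x)\quad\text{subject to}\quad h_j(\vec x)=0\ \ (1\le j\le m),\qquad g_l(\vec x)\le0\ \ (1\le l\le m'). \tag{1.1}$$
All derivatives are taken at $\vec x_0$. We use only the gradients and the symmetrized Hessians, whose entries lie in $\mathcal N$, so the choice of a notion of differentiability plays no role. The *critical cone* $C$ is defined by $\nabla f\,\vec y\le0$, $\nabla h_j\,\vec y=0$ for all $j$, and $\nabla g_l\,\vec y\le0$ for the active $l$.

**Definition 1.1.** Let $F$ be an ordered extension field of $\mathcal N$. A *multiplier over $F$* is a vector $(\vec\alpha,\vec\beta)\in F^{m+m'}$ with
$$\beta_l\ge0,\qquad \beta_lg_l(\vec x_0)=0,\qquad \nabla f+\sum_j\alpha_j\nabla h_j+\sum_l\beta_l\nabla g_l=\vec0 .$$
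It is a *second order multiplier* if
$$\vec y^{\,T}\Big(\nabla^2f+\sum_j\alpha_j\nabla^2h_j+\sum_l\beta_l\nabla^2g_l\Big)\vec y\ge0\quad\text{for all }\vec y\in F^n\text{ in }C,$$
and a *strict* one if the inequality is strict for $\vec y\ne\vec0$.

The multipliers form a polyhedron $\Lambda$ defined over $\mathcal N$. Its dimension is at most the number of active constraints minus the rank of their gradients.

Shamseddine and Zeidan obtain a second order multiplier at a regular local minimizer [16, Theorem 4.2]. Their sufficient condition [16, Theorem 4.3] assumes no regularity and amounts to the existence of a strict second order multiplier over $\mathcal N$; see Lemma 2.3. At a regular point the multiplier is unique and lies in the field of the data. Without regularity, the outcome of their test can depend on the field in which one works.

**Example 1.2.** Let $\mathcal N=\mathbb R((d))$. Minimize $t$ over $(\vec y,t)\in\mathcal N^7$ subject to
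$$y_3^2+y_5^2-y_1y_2\le t,\qquad y_1^2+dy_6^2-y_3y_4\le t,\qquad d^{-1}y_2^2+y_4^2-y_5y_6\le t .$$
At the origin, $\Lambda$ is the triangle $\vec\beta\ge\vec0$, $\beta_0+\beta_1+\beta_2=1$, and $C$ is the hyperplane $t=0$. The second order condition reads
$$d\beta_0^2\le4\beta_1\beta_2,\qquad \beta_1^2\le4\beta_0\beta_2,\qquad \beta_2^2\le4d\beta_0\beta_1 .$$
It holds strictly when $\vec\beta$ is proportional to $(1,d^{1/3},d^{2/3})$, so the test succeeds in the Levi-Civita field.

On the other hand, the three inequalities force all $\beta_k\neq0$. With $v_k=\lambda(\beta_k/\beta_0)$ they give
$$v_1+v_2-1\le0,\qquad v_2-2v_1\le0,\qquad 1+v_1-2v_2\le0 .$$
The left sides add up to $0$, so $v_1=1/3$. Thus there is no second order multiplier over $\mathbb R((d))$.

This raises the question: *which roots of $d$ can the second order test require?* The answer involves a notion from additive combinatorics, due to Nedev and Quas [11].

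**Definition 1.3.** A finite nonempty subset $B$ of an abelian group is *balanced* if for every $c\in B$ there are $c',c''\in B\setminus\{c\}$, possibly equal, with $c'+c''=2c$. For a prime $p$, let $b(p)$ be the least size of a balanced subset of $\mathbb Z/p\mathbb Z$, and let
$$P_\delta=\{p\text{ prime}: b(p)\le\delta+1\}.$$
Put $H_0=H$ and $H_1=\frac12H$. For $\delta\ge2$, let $H_\delta$ be the union of the groups $\frac1eH$ over the positive integers $e$ whose prime factors all lie in $P_\delta$. Finally, put $\mathcal N_\delta=\mathcal N[H_\delta]$.

It is known that $b(p)\ge1+\log_2p$ (see [5] and [3, Corollary 2]) and that $b(p)=(1+o(1))\log_2p$ [10]. So $P_\delta$ contains no prime above $2^\delta$, and it contains every prime up to $2^{(1-o(1))\delta}$. The first cases are
$$P_1=\{2\},\qquad P_2=\{2,3\},\qquad P_3=\{2,3,5\}.$$
Indeed, $\{0,1,2,3\}$ is balanced modulo $5$. A balanced set of four residues modulo $7$ could be normalized to contain $0,1,2$, and its fourth element would have to lie in both $\{5,6\}$ and $\{3,4\}$.

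We prove that if $\dim\Lambda\le\delta$ and a (strict) second order multiplier exists over some ordered extension of $\mathcal N$, then one exists over $\mathcal N_\delta$ (Theorem 5.1). We also prove that no smaller field will do, even for quadratic problems satisfying the Mangasarian–Fromovitz condition (Theorem 5.2). For Laurent series data and $\delta=2$, for instance, every denominator $2^a3^b$ is required by some problem, and no problem requires a fifth root of $d$.

Both results come from statements about pencils of symmetric matrices, and the closest earlier work is in that setting. Allamigeon, Gaubert and Skomra [1] describe the valuations of the points of a *generic* spectrahedron over Puiseux series by tropical minors of order at most two. Example 1.2 is built from $2\times2$ blocks of the kind they study. Our theorems assume no genericity and also cover copositivity on a polyhedral cone.

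The general bounds on the algebraic degree of solutions of semidefinite programs [12,14] grow with the size of the matrices. So do the ramification bounds for central paths in [2]; see also [9]. Over $\mathbb Q$, Scheiderer [15] found spectrahedra of Gram matrices that have real points but no rational ones. We know of no earlier restriction on the required primes that is independent of the matrix size, and of no earlier link between this question and balanced sets.

## 2. CLASSES, BALANCED SETS AND COPOSITIVITY

Let $K=\mathcal N[G]$, where $H\subset G\subset\mathbb QH$. Choosing a representative $q_\theta$ of each coset, we have
$$R=\bigoplus_{\theta\in\mathbb QH/G}Kd^{q_\theta}. \tag{2.1}$$
The *class* of a nonzero $x\in R$ is $\lambda(x)+G\in\mathbb QH/G$. Terms of distinct classes have distinct valuations, so they cannot cancel in a sum. Note also that $K$ has positive elements smaller than any given positive element of $R$.

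**Lemma 2.1.**

(a) *$K$ is closed in $R$.*

(b) *Every finite dimensional $K$-subspace $V$ of $R$ has a basis of positive elements of distinct classes.*

(c) *If all conjugates of $\xi\in R$ over $\mathcal N$ lie in $R$, then $\xi\in\mathcal N_1$.*

**Proof.** (a) If $x\notin K$, then $x$ has a component $x_\theta\ne0$ in (2.1) with $\theta\neq0$. Hence $\lambda(x-c)\le\lambda(x_\theta)$ for all $c\in K$.

(b) Choose a positive element of $V$, and let $\theta$ be its class. The elements of $V$ with zero $\theta$-component form a complementary hyperplane, which has no element of class $\theta$. Now use induction.

(c) Write $\xi=\sum\xi_\theta$ as in (2.1), with $K=\mathcal N$. For each complex character $\chi$ of the finite group generated by the $\theta$ that occur, $\sum\chi(\theta)\xi_\theta$ is a conjugate of $\xi$. Its imaginary part vanishes, so $\chi(\theta)$ is real whenever $\xi_\theta\ne0$. As this holds for all $\chi$, each such $\theta$ satisfies $2\theta=0$. □

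For cyclic groups the next lemma is in [11].

**Lemma 2.2.** *If a torsion abelian group has a balanced subset $B$, then it has an element of some prime order $p$ with $b(p)\le|B|$.*

**Proof.** We may assume that $B$ is a minimal balanced set and, after a translation, that $0\in B$. The finite group generated by $B$ has a surjection $\varphi$ onto some $\mathbb Z/p\mathbb Z$, so it has an element of order $p$.

Each fibre of $\varphi|_B$ is a proper subset of $B$, hence is not balanced. So it contains an element $c$ with $2c=c'+c''$, where $c',c''\in B$ are not both in that fibre. Applying $\varphi$ shows that neither of them is. Thus $\varphi(B)$ is balanced. □

We identify symmetric matrices with quadratic forms, and write $A[\vec u,\vec v]=\vec u^{\,T}A\vec v$ and $A[\vec u]=A[\vec u,\vec u]$. We call $A$ *copositive* on a cone $C$ if $A[\vec y]\ge0$ on $C$, and *strictly copositive* if $A[\vec y]>0$ on $C\setminus\{\vec0\}$.

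We use Tarski's transfer principle. We also use the fact that, over a real closed field, a continuous semialgebraic map sends closed bounded semialgebraic sets to closed bounded sets [4]. Part (a) below is a standard argument from quadratic programming; compare [6] and, for ordered fields, [13].

**Lemma 2.3.** *Let $A$ be a symmetric matrix over an ordered field $F$. Let $C$ be a cone defined by finitely many linear inequalities $\ell_i(\vec y)\le0$ over $F$.*

(a) *Copositivity and strict copositivity of $A$ on $C$ are unchanged when $F$ is replaced by an ordered extension.*

(b) *Suppose that sums of squares in $F$ are squares, as they are in $\mathcal N$. Then $A$ is strictly copositive on $C$ if and only if there are $\epsilon,\gamma>0$ in $F$ such that $A[\vec y]\ge\gamma$ whenever $|\vec y|=1$ and $\ell_i(\vec y)<\epsilon$ for all $i$.*

**Proof.** (a) It suffices to consider a real closed extension $F'$, and we may assume $C\neq\{\vec0\}$. Let $\vec y$ minimize $A$ over the points of $C$ in $F'^{\,n}$ with $\max|y_i|=1$. This set is a finite union of polytopes defined over $F$, and $\vec y$ lies in the relative interior of a face $\Phi$ of one of them.

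The points of $\Phi$ at which $A$ is stationary along $\Phi$ form a polyhedron defined over $F$. It contains $\vec y$, so it contains a point $\vec y\,'$ over $F$. Then
$$A[\vec y\,']-A[\vec y]=A[\vec y\,'+\vec y,\ \vec y\,'-\vec y]=0 .$$
So the minimum is attained over $F$, which proves (a).

(b) The condition is clearly sufficient. For the converse, pass to the real closure by (a), and choose $\gamma>0$ below the minimum of $A$ on the unit vectors of $C$. The unit vectors with $A[\vec y]\le\gamma$ form a closed bounded set on which $\max_i\ell_i$ is positive. Hence $\max_i\ell_i$ is at least some $\epsilon>0$ there. Finally, decrease $\epsilon$ and $\gamma$ so that they lie in $F$. □

Given a multiplier, the inequality $\nabla f\,\vec y\le0$ in the definition of $C$ can be replaced by the equations $\nabla g_l\,\vec y=0$ for $\beta_l>0$. With this description of $C$, the condition in (b) is condition (iv) of [16, Theorem 4.3].

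## 3. SOLUTIONS OF COPOSITIVE PENCILS

In this section $K=\mathcal N[G]$, and $A(\vec z)=z_1A_1+\dots+z_rA_r$ has symmetric $n\times n$ coefficients over $K$. The cone $C\subset R^n$ is polyhedral and defined over $K$. We study the closed convex cone
$$S=\{\vec z\in R^r: A(\vec z)\text{ is copositive on }C\}.$$
A linear inequality on $\vec z$ over $K$ can be added to the definition of $S$ by appending a $1\times1$ block to $A$ and replacing $C$ by $C\times R$.

**Definition 3.1.** A vector $\vec z\in R^r$ is *separated* if its entries are positive and their classes $\theta_1,\dots,\theta_r$ satisfy
$$\theta_i+\theta_j=2\theta_k\ \text{ and }\ i,j\ge k\quad\Longrightarrow\quad i=j=k. \tag{3.1}$$
A nonzero vector in $R^r$ is *leading positive* if the first of its entries of least valuation is positive.

Taking $j=k$ in (3.1) shows that the classes of a separated vector are distinct. A sum of leading positive vectors is leading positive, because a sum of lexicographically positive real vectors is lexicographically positive.

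The following lemma is the reason that the matrix size does not matter. The basis in its proof is an orthogonal basis for an ultrametric seminorm, as in [8].

**Lemma 3.2.** *Let $\vec z$ be separated, and let $A(\vec z)$ be positive semidefinite on a subspace $W\subset R^n$ defined over $K$. Then for each $\vec y\in W$ the vector*
$$\vec t=\big(z_1A_1[\vec y],\dots,z_rA_r[\vec y]\big)$$
*is zero or leading positive.*

**Proof.** We may assume $W=R^n$. For $\vec u,\vec v\in K^n$, the nonzero terms of $\sum_kz_kA_k[\vec u,\vec v]$ have distinct classes. So the Cauchy–Schwarz inequality for $A(\vec z)$ gives, for every $k$,
$$2\lambda\big(z_kA_k[\vec u,\vec v]\big)\ge\lambda\big(A(\vec z)[\vec u]\big)+\lambda\big(A(\vec z)[\vec v]\big). \tag{3.2}$$

We construct a basis of $K^n$. If $A(\vec z)\ne0$, choose $\vec u_1\in K^n$ with $A(\vec z)[\vec u_1]>0$. There is a unique index $k(1)$ with $A(\vec z)[\vec u_1]\approx z_{k(1)}A_{k(1)}[\vec u_1]$. Repeat this inside the hyperplane $A_{k(1)}[\vec u_1,\cdot\,]=0$, which does not contain $\vec u_1$. Stop on reaching a subspace on which $A(\vec z)$ vanishes. By (3.2), that subspace lies in the kernel of every $A_k$, so we may discard the component of $\vec y$ in it.

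We obtain vectors $\vec u_\mu$ and indices $k(\mu)$ with
$$A(\vec z)[\vec u_\mu]\approx z_{k(\mu)}A_{k(\mu)}[\vec u_\mu]>0,\qquad A_{k(\mu)}[\vec u_\mu,\vec u_\nu]=0\quad(\mu<\nu). \tag{3.3}$$
Put $s_\mu=A(\vec z)[\vec u_\mu]^{1/2}$ and write $\vec y=\sum c_\mu\vec u_\mu/s_\mu$. Then
$$t_k=\sum_{\mu,\nu}c_\mu c_\nu\,\rho^k_{\mu\nu},\qquad \rho^k_{\mu\nu}=\frac{z_kA_k[\vec u_\mu,\vec u_\nu]}{s_\mu s_\nu}.$$
By (3.2), $\lambda(\rho^k_{\mu\nu})\ge0$. Reducing modulo $G$ shows that equality is possible only if $2\theta_k=\theta_{k(\mu)}+\theta_{k(\nu)}$.

If all $c_\mu$ vanish, then $\vec t=\vec0$. Otherwise scale $\vec y$ so that $\max|c_\mu|=1$; then $\lambda(t_k)\ge0$ for all $k$. Let $k_0$ be the least value of $k(\mu)$ among the $\mu$ with $\lambda(c_\mu)=0$.

Suppose that $k\le k_0$ and that the term $(\mu,\nu)$ of $t_k$ has valuation $0$. Then $k(\mu),k(\nu)\ge k_0\ge k$, so (3.1) gives $k(\mu)=k(\nu)=k=k_0$. By (3.3), $\mu=\nu$ and $\rho^{k}_{\mu\mu}\approx1$. Hence $\lambda(t_k)>0$ for $k<k_0$, while
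$$t_{k_0}\approx\sum_{k(\mu)=k_0}c_\mu^2$$
is positive and has valuation $0$. □

Next we perturb the pencil and write down optimality conditions at an extreme ray of its solution cone.

**Lemma 3.3.** *Let $r\ge2$ and $S\ne\{\vec0\}$. Let $\Omega\subset\{z_r>0\}$ be an open semialgebraic cone containing $S\setminus\{\vec0\}$. Then there exist a pencil $\tilde A$ over $K$, a point $\vec\zeta\in\Omega$, subspaces $W_1,\dots,W_r$ defined over $K$, and vectors $\vec y_j\in W_j$ with the following properties. The form $\tilde A(\vec\zeta)$ is positive semidefinite on each $W_j$, it vanishes at each $\vec y_j$, and*
$$\sum_{j=1}^r\tilde A(\vec z)[\vec y_j]=\zeta_1z_r-\zeta_rz_1\qquad\text{for all }\vec z\in R^r. \tag{3.4}$$

**Proof.** Let $S_\epsilon$ be the solution cone of $A(\vec z)+\epsilon z_rI$. The pairs $(\vec z,\epsilon)$ with $|\vec z|=1$, $0\le\epsilon\le1$ and $\vec z\in S_\epsilon\setminus\Omega$ form a closed bounded semialgebraic set. Its projection to the $\epsilon$-axis is closed and omits $0$. So we can fix $\epsilon>0$ in $K$ with $S_\epsilon\setminus\{\vec0\}\subset\Omega$. Put $\tilde A(\vec z)=A(\vec z)+\epsilon z_rI$, and note that $S\subset S_\epsilon$.

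Let $\vec\zeta$ maximize $z_1/z_r$ over the unit vectors of $S_\epsilon$. Then the right side of (3.4) is nonnegative on $S_\epsilon$.

The cone $S_\epsilon$ is dual to the convex cone generated by the linear forms $\vec z\mapsto\tilde A(\vec z)[\vec y]$, where $\vec y\in C$ and $|\vec y|=1$. These forms make up a closed bounded set, and all of them are positive at any nonzero point of $S$. Therefore the cone they generate is closed. The bipolar theorem and Carathéodory's theorem now give (3.4) with $\vec y_j\in C$. This implication is first order, so it transfers from $\mathbb R$ to $R$.

Setting $\vec z=\vec\zeta$ in (3.4) shows that $\tilde A(\vec\zeta)[\vec y_j]=0$ for every $j$. Let $W_j$ be the subspace on which the inequalities of $C$ that are active at $\vec y_j$ hold with equality. For $\vec u\in W_j$ and small $|s|$ we have $\vec y_j+s\vec u\in C$, so
$$0\le2s\,\tilde A(\vec\zeta)[\vec y_j,\vec u]+s^2\tilde A(\vec\zeta)[\vec u].$$
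Adding the inequalities for $s$ and $-s$ gives $\tilde A(\vec\zeta)[\vec u]\ge0$. □

**Theorem 3.4.** *Suppose that $pG=G$ for every prime $p$ with $b(p)\le r$. If $S\ne\{\vec0\}$, then $S$ contains a nonzero point of $K^r$.*

**Proof.** We use induction on $r$. The case $r=1$ is clear. Let $r\ge2$, and suppose that $S\neq\{\vec0\}$ has no nonzero point in $K^r$.

Add the inequalities of an orthant containing a nonzero point of $S$. We may then assume that $S\setminus\{\vec0\}$ is convex. By the induction hypothesis, no hyperplane defined over $K$ meets this set. Thus
$$\text{every nonzero linear form over }K\text{ has a constant nonzero sign on }S\setminus\{\vec0\}. \tag{3.5}$$

Fix $\vec z^{\,*}\in S\setminus\{\vec0\}$. By (3.5), its entries are linearly independent over $K$. By Lemma 2.1(b), a change of coordinates over $K$ makes them positive and of distinct classes.

The group $\mathbb QH/G$ has no element of prime order $p$ with $b(p)\le r$. So, by Lemma 2.2, no subset of these $r$ classes is balanced. We can therefore number them so that each $\theta_k$ is not the midpoint of two later ones, equal or not. Then $\vec z^{\,*}$ is separated.

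By (3.5), each $z_k$ is positive on $S\setminus\{\vec0\}$. We claim that $\lambda(z_k/z_r)$ is constant there. Since $b(2)=2\le r$, we have $2G=G$, so $G$ is dense in $\mathbb R$. If $\lambda(z_k/z_r)$ took two values, some $q\in G$ would lie strictly between them. The form $z_k-d^qz_r$ would then change sign, contrary to (3.5).

Let $\underline c_k$ and $\overline c_k$ be the minimum and maximum of $z_k/z_r$ on the unit vectors of $S$. They have the same valuation. Hence every point of
$$\Omega=\{\vec z:\ z_r>0,\ \ \underline c_k/2<z_k/z_r<2\overline c_k\ \text{ for }k<r\}$$
has the classes of $\vec z^{\,*}$ up to a common translation, and is separated.

Apply Lemma 3.3 to this $\Omega$. Comparing coefficients in (3.4) gives
$$\sum_{j=1}^r\big(\zeta_1\tilde A_1[\vec y_j],\dots,\zeta_r\tilde A_r[\vec y_j]\big)=\zeta_1\zeta_r\,(-1,0,\dots,0,1).$$
By Lemma 3.2, the left side is zero or leading positive. The right side is neither, a contradiction. □

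For $r=2$ one halving of the exponents is enough. This rests on the classical fact that a pencil with a semidefinite member and no common kernel has only real eigenvalues.

**Proposition 3.5.** *Let $r=2$ and $K=\mathcal N$. If $S\ne\{\vec0\}$, then $S$ contains a nonzero point over $\mathcal N_1$.*

**Proof.** Suppose not. As before, we may assume that $S\setminus\{\vec0\}$ is convex. It does not meet the line $z_2=0$, so we may assume that $z_2>0$ on it. The values of $z_1/z_2$ then fill a closed bounded interval that misses $\mathcal N_1$. By Lemma 2.1(a), this interval lies in an open interval $J$ that also misses $\mathcal N_1$.

Apply Lemma 3.3 with $\Omega=\{z_2>0,\ z_1/z_2\in J\}$, and put $\xi=\zeta_1/\zeta_2\in J$. By (3.4), some $\vec y_j$ is not a common zero of $\tilde A_1$ and $\tilde A_2$. Restrict these two forms to $W_j$ and divide by their common kernel. We obtain symmetric matrices $B_1,B_2$ over $\mathcal N$, with no common kernel, such that $\xi B_1+B_2$ is positive semidefinite and singular.

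Suppose that $\xi$ has a conjugate $\xi'\in R(\sqrt{-1})\setminus R$. Then $(\xi'B_1+B_2)\vec v=\vec0$ for some $\vec v\ne\vec0$. The numbers $\vec v^{\,*}B_1\vec v$ and $\vec v^{\,*}B_2\vec v$ lie in $R$, so both vanish. Semidefiniteness now gives $(\xi B_1+B_2)\vec v=\vec0$. Hence $B_1\vec v=B_2\vec v=\vec0$, which is impossible.

So all conjugates of $\xi$ lie in $R$. By Lemma 2.1(c), $\xi\in\mathcal N_1$, contradicting $\xi\in J$. □

**Theorem 3.6.** *Let $M(\vec z)=M_0+z_1M_1+\dots+z_\delta M_\delta$ have symmetric coefficients over $\mathcal N$, of any size. Let $C$ be a polyhedral cone and $\Pi\subset R^\delta$ a polyhedron, both defined over $\mathcal N$. If $M(\vec z)$ is copositive on $C$ for some $\vec z\in\Pi$, then this holds for some $\vec z\in\Pi$ with entries in $\mathcal N_\delta$. The same is true for strict copositivity.*

**Proof.** The case $\delta=0$ is trivial. For $\delta\ge1$, homogenize $M$ and the inequalities of $\Pi$ with a new variable $z_0$. Add the inequalities $|z_k|\le cz_0$, where $c\in\mathcal N$ is positive and large enough for the given solution. Every nonzero solution of the new system has $z_0>0$.

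Apply Proposition 3.5 if $\delta=1$, and Theorem 3.4 with $G=H_\delta$ and $r=\delta+1$ if $\delta\ge2$. Then divide by $z_0$.

If $M(\vec z)$ is strictly copositive on $C$, then $M(\vec z)-\gamma I$ is copositive on $C$ for some $\gamma>0$ in $\mathcal N$. Apply the first assertion with $M_0-\gamma I$ in place of $M_0$. □

## 4. PENCILS THAT FORCE A ROOT

We now show that Theorem 3.6 is sharp. For $0<q\in\mathbb QH$ and $\pi=d^q$, the complete field $\mathcal N(\pi)$ contains the Laurent series field $\mathbb R((\pi))$. Besides the ordering induced by $R$, the field $\mathbb R((\pi))$ has a *second ordering*, in which $\pi<0$. The positive elements of the second ordering are the nonzero squares and their products with $-\pi$.

For a pencil $M(\vec z)=M_0+\sum_{k=1}^\delta z_kM_k$, let $Z(M)$ be the set of $\vec z\in R^\delta$ for which $M(\vec z)$ is positive semidefinite.

**Definition 4.1.** A pencil $M$ over $\mathbb R((\pi))$ *forces* $\xi\in R$ over $\mathbb R((\pi))$ if the following hold:

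- $M(\vec z)$ is positive definite for some $\vec z\in R^\delta$;
- $Z(M)$ is bounded by an element of $R$;
- $\xi\in\mathcal N(\pi,\vec z)$ for every $\vec z\in Z(M)$.

We call $M$ *twisted* if $M_1$ is positive definite in the second ordering of $\mathbb R((\pi))$.

The next lemma moves a pencil down to a subfield without adding unknowns. A balanced set singles out a point of degree $p$, and a small copy of the given pencil is placed at that point.

**Lemma 4.2.** *Let $p\in P_\delta$ and $\tau=\pi^p$, and put $L=\mathbb R((\pi))$ and $K=\mathbb R((\tau))$. Let $M$ be an $n\times n$ pencil in $\delta$ unknowns that forces $\xi$ over $L$. If $p=2$, assume that $M$ is twisted. Then some $pn\times pn$ pencil in $\delta$ unknowns forces $\xi$ over $K$. If $p=2$ and $\delta\ge2$, this pencil can be chosen twisted.*

**Proof.** *Step 1: the balanced set.* Let $s=b(p)\le\delta+1$. Choose integers $0=a_0<a_1<\dots<a_{s-1}<p$ whose residues form a balanced set. For each $0\le k<s$, fix indices $i=i(k)$ and $j=j(k)$, both different from $k$, and an integer $m_k$ with
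$$a_i+a_j-2a_k=pm_k .$$
By the minimality of $s$, the only nonempty set of indices closed under both maps $i$ and $j$ is the set of all indices. So the Markov chain that moves from $k$ to $i(k)$ or $j(k)$ with equal probability is irreducible.

It follows that the real linear forms $X_i+X_j-2X_k$ have only the constant vectors as common zeros. They also satisfy a linear relation with positive coefficients $\omega_k$, given by the stationary distribution. Put $\eta_0=0$ and
$$\phi_k(\vec\eta)=\pi^{-a_i}\eta_i+\pi^{-a_j}\eta_j-2\pi^{-a_k}\eta_k .$$
Then the $\phi_k$ span the linear forms over $L$ in $\eta_1,\dots,\eta_{s-1}$, and $\sum\omega_k\phi_k=0$.

Define $\vec\zeta\in L^\delta$ by $\zeta_k=\pi^{a_k}$ for $1\le k<s$ and $\zeta_k=0$ for $k\ge s$. We use the convention $z_0=\zeta_0=1$.

*Step 2: elementary pencils.* Define $T:R^n\to R^{pn}$ by $T\vec y=(\vec y,\pi\vec y,\dots,\pi^{p-1}\vec y)$. Let $U$ be the space of linear forms in $n$ variables over $L$. Each $u\in U$ equals $\hat u\circ T$ for a unique linear form $\hat u$ in $pn$ variables over $K$, and the map $u\mapsto\hat u$ is a $K$-linear bijection. Consequently each quadratic form $N$ over $L$ equals $\hat N\circ T$ for some quadratic form $\hat N$ over $K$.

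For $0\le k<s$ and $u\in U$, put $\sigma=\pi^{a_i-a_k}$ and define a pencil over $K$ by
$$E_{k,u}(\vec z)=z_i\,\hat u^2-2z_k\,\hat u\,\widehat{\sigma u}+\tau^{-m_k}z_j\,\widehat{\sigma u}^{\,2}.$$
Direct substitution gives
$$E_{k,u}(\vec\zeta)=\pi^{a_i}\big(\hat u-\sigma^{-1}\widehat{\sigma u}\big)^2,\qquad E_{k,u}(\vec\zeta+\vec\eta)\circ T=\pi^{a_i}\phi_k(\vec\eta)\,u^2. \tag{4.1}$$
In particular, $E_{k,u}(\vec\zeta)$ is positive semidefinite and vanishes on $TR^n$.

Let $E$ be the sum of the $E_{0,u}$ as $u$ runs over a $K$-basis of $U$. We claim that the kernel of $E(\vec\zeta)$ is exactly $TR^n$. If $\vec w$ is in this kernel, then $\widehat{\sigma u}(\vec w)=\sigma\hat u(\vec w)$ for all $u\in U$, where $\sigma=\pi^{a_{i(0)}}$. Since $\sigma$ generates $L$ over $K$, the map $u\mapsto\hat u(\vec w)$ is $L$-linear. So it is evaluation at some $\vec y\in R^n$, and then $\vec w=T\vec y$.

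Write $E(\vec\zeta+\vec\eta)\circ T=\sum_{k=1}^{s-1}\eta_kN_k$.

*Step 3: matching the linear part.* We find $\kappa>0$ in $K$ and a combination $E'$ of pencils $E_{k,u}$, with positive coefficients in $K$, such that
$$E'(\vec\zeta+\vec\eta)\circ T=\sum_{k=1}^{s-1}\eta_k(M_k-\kappa N_k). \tag{4.2}$$

Suppose that $p$ is odd, and take $\kappa=1$. By Step 1, the right side of (4.2) can be written as $\sum_{k=0}^{s-1}\phi_k(\vec\eta)N'_k$ with quadratic forms $N'_k$ over $L$. Adding $c\,\omega_kI$ to each $N'_k$, for a large $c\in L$, makes all of them positive definite and does not change the sum.

Now diagonalize $\pi^{-a_{i(k)}}N'_k$ over $L$. Because $p$ is odd, each positive element of $L$ is a square or $\tau$ times a square. So this form is a sum of terms $u^2$ and $\tau u^2$, and (4.1) gives (4.2).

Suppose that $p=2$. Then $s=2$ and $a_1=1$, and (4.1) reads
$$E_{0,u}(\vec\zeta+\vec\eta)\circ T=2\eta_1u^2,\qquad E_{1,u}(\vec\zeta+\vec\eta)\circ T=-2\pi^{-1}\eta_1u^2 .$$
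If $\lambda(\kappa)$ is large, then $M_1-\kappa N_1$ is still positive definite in the second ordering of $L$. So it is a sum of terms $u^2$ and $-\pi^{-1}u^2$, and again (4.2) follows.

*Step 4: the new pencil.* For $\epsilon>0$ in $K$, put
$$A^\epsilon(\vec z)=\kappa E(\vec z)+E'(\vec z)+\sum_{k=s}^{\delta}z_k\hat M_k+\epsilon\hat M_0 .$$
Then
$$A^\epsilon(\vec\zeta+\epsilon\vec\eta)=D_0+\epsilon D(\vec\eta),\qquad D(\vec\eta)\circ T=M(\vec\eta).$$
Here $D_0=\kappa E(\vec\zeta)+E'(\vec\zeta)$ is positive semidefinite with kernel $TR^n$, and neither $D_0$ nor $D$ depends on $\epsilon$.

Restriction to $TR^n$ shows that $Z(A^\epsilon)\subset\vec\zeta+\epsilon Z(M)$, so $Z(A^\epsilon)$ is bounded. Fix $\vec\eta$ with $M(\vec\eta)$ positive definite. Taking a Schur complement shows that $D_0+\epsilon D(\vec\eta)$ is positive definite for all small $\epsilon$. Since $Z(M)$ is bounded, we may also take $\epsilon$ so small that $z_1\approx\pi^{a_1}$ throughout $Z(A^\epsilon)$.

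Let $\vec z\in Z(A^\epsilon)$ and $F=\mathcal N(\tau,\vec z)$. The element $z_1^p\tau^{-a_1}\approx1$ lies in $F$. By Hensel's lemma, so does its positive $p$th root $z_1\pi^{-a_1}$. Hence $\pi^{a_1}\in F$, and therefore $\pi\in F$. The point $(\vec z-\vec\zeta)/\epsilon$ of $Z(M)$ thus has entries in $F$, so $\xi\in F$. This shows that $A^\epsilon$ forces $\xi$ over $K$.

Finally, let $p=2$ and $\delta\ge2$. The coefficient of $z_2$ in $A^\epsilon$ is $\hat M_2$. Write the variables in $R^{2n}$ as $(\vec w,\vec w\,')$. The form $|\vec w|^2-\tau^{-1}|\vec w\,'|^2$ vanishes on $TR^n$ and is positive definite in the second ordering of $K$. Before choosing $\epsilon$, add $\tau^{-2e}$ times this form to $\hat M_2$, with $e$ a large integer. Then $\hat M_2$ is positive definite in that ordering. Interchanging $z_1$ and $z_2$ gives a twisted pencil. □

**Theorem 4.3.** *Let $\delta\ge1$ and $q\in H_\delta$. There is a pencil $M$ over $\mathcal N$ in $\delta$ unknowns such that $M(\vec z)$ is positive definite for some $\vec z\in R^\delta$, the set $Z(M)$ is bounded, and $d^q\in\mathcal N(\vec z)$ for every $\vec z\in Z(M)$.*

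**Proof.** We may assume $q>0$. Write $q=q_0/e$ with $q_0\in H$, where $e=2$ if $\delta=1$, and $e$ is a product of primes in $P_\delta$ if $\delta\ge2$. Put $\pi=d^q$. The diagonal pencil with the $2\delta$ entries
$$1-\pi z_1,\qquad 1+z_1,\qquad 1+z_1\pm z_k\quad(2\le k\le\delta)$$
is twisted, and it forces $d^q$ over $\mathbb R((\pi))$.

Apply Lemma 4.2 once for each prime factor of $e$, counted with multiplicity, taking the factors $2$ first. The result forces $d^q$ over $\mathbb R((d^{q_0}))$, which is a subfield of $\mathcal N$. □

## 5. SECOND ORDER MULTIPLIERS

We return to Problem (1.1).

**Theorem 5.1.** *Suppose that $\dim\Lambda\le\delta$. If there is a second order multiplier at $\vec x_0$ over some ordered extension of $\mathcal N$, then there is one over $\mathcal N_\delta$. The same holds for strict second order multipliers.*

**Proof.** By Lemma 2.3(a), the given multiplier keeps its property over the real closure of its field. The existence of such a multiplier is a first order statement with parameters in $\mathcal N$. So, by Tarski's principle, there is one over $R$.

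The fields $\mathcal N_\delta$ increase with $\delta$, so we may assume $\dim\Lambda=\delta$. Parametrize the affine hull of $\Lambda$ by an affine bijection from $R^\delta$ defined over $\mathcal N$. Then $\Lambda$ becomes a polyhedron $\Pi$, and the Hessian of the Lagrangian becomes a pencil over $\mathcal N$. The critical cone does not depend on the multiplier. Theorem 3.6 now applies. □

**Theorem 5.2.** *Let $\delta\ge1$ and $q\in H_\delta$. There is a problem (1.1) over $\mathcal N$, with a linear objective function and $\delta+1$ quadratic inequality constraints, for which the following hold at the origin:*

(i) *the Mangasarian–Fromovitz condition is satisfied, and $\dim\Lambda=\delta$;*

(ii) *there is a strict second order multiplier over $R$;*

(iii) *every second order multiplier $\vec\beta$ over $R$ satisfies $d^q\in\mathcal N(\vec\beta)$.*

**Proof.** Take $M$ from Theorem 4.3. Choose affinely independent points $\vec v_0,\dots,\vec v_\delta\in\mathcal N^\delta$ whose convex hull over $R$ contains $Z(M)$. Minimize $t$ over $(\vec y,t)$ subject to
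$$\tfrac12M(\vec v_l)[\vec y]-t\le0\qquad(0\le l\le\delta).$$
At the origin all constraints are active, and all of them decrease in the direction of increasing $t$. The multipliers are the vectors $\vec\beta\ge\vec0$ with $\sum\beta_l=1$. This proves (i).

The critical cone is the hyperplane $t=0$. On it the Hessian of the Lagrangian is $M(\vec z)$, where $\vec z=\sum\beta_l\vec v_l$. Since $\mathcal N(\vec z)=\mathcal N(\vec\beta)$, statements (ii) and (iii) follow from Theorem 4.3. □

Together, the two theorems answer the question of the introduction.

**Corollary 5.3.** *Let $\delta\ge0$, and let $F$ be a field with $\mathcal N\subset F\subset R$. The following are equivalent.*

(a) *Every problem over $\mathcal N$ with $\dim\Lambda\le\delta$ that has a strict second order multiplier over some ordered extension of $\mathcal N$ has one over $F$.*

(b) *$F$ contains $\mathcal N_\delta$.*

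*In particular, the outcome of the sufficient test of [16] is unchanged by enlarging $\mathcal N$, for all problems with $\dim\Lambda\le\delta$, if and only if $pH=H$ for every prime $p$ with $b(p)\le\delta+1$.*

**Remark 5.4.** Take $\mathcal N=\mathbb R((d))$, and let $C$ and $\Pi$ in Theorem 3.6 be the whole spaces. Then a linear matrix inequality in $\delta$ unknowns that is solvable in real Puiseux series is solvable in some $\mathbb R((d^{1/e}))$, where all prime factors of $e$ lie in $P_\delta$. For $\delta=1$ one can take $e=2$.

For $\delta\ge2$, the proof of Theorem 4.3 gives, for every such $e$, a strictly feasible inequality of size $2\delta e$ each of whose solutions generates a field containing $d^{1/e}$. Thus, with two or more unknowns, the required denominators are unbounded as the size grows, while their prime factors stay in the finite set $P_\delta$.
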